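\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Capacity Guarantees of Earliest Positive-Debt Deadline First Scheduling:
A Counterexample and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns an access point that serves $N$ live video streams with hard delay bounds. Traffic is driven by a finite irreducible Markov chain, and transmissions fail independently with client-dependent probabilities. The main theorem of Hou and Singh (2013) asserts that, for a suitable frame size, their Earliest Positive-Debt Deadline First (EPDF) policy supports any throughput vector strictly in the capacity region. We show that this theorem is false. Two independent streams defeat EPDF for all frame sizes and all tie-breaking rules.

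We then prove two corrected statements about a vector $q$ strictly in the capacity region. First, EPDF supports $q/N$ when frames are long enough, and the factor $1/N$ cannot be improved if streams may be correlated. Second, $q$ itself is supported, when frames are long enough, by a different policy that knows the channel reliabilities but not the traffic statistics. That policy is computationally expensive.
\end{abstract}

\section{Introduction}

A packet of a live video is useful only until its playback time. An access point (AP) carrying several such videos must therefore weigh two things in every time slot: which packet is most urgent, and which client is furthest behind its required throughput. Bursty traffic and unreliable links make it hard to do both well.

Hou and Singh \cite{HS} have proposed an attractive rule for this problem. Their EPDF policy credits each client with its required air time once every $M$ slots, and serves the most urgent packet among the clients that are still owed time. Their main result \cite[Theorem 4]{HS} makes the following claim.

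\begin{quote}
\textbf{Claim.} If a vector of throughputs is strictly in the capacity region, then there is a frame size $M$ for which EPDF supports it.
\end{quote}

Our aim was a simpler proof of this claim. We cannot give one, because the claim is false. The reason is short. A client with a tight delay bound takes the first slots of every frame, even if it could have been served equally well later. A bursty client loses the packets that expire in those slots, and later service cannot replace them. Theorem~\ref{thm:counter} turns this into a two-client counterexample that works for every $M$.

We then determine what can be kept. If we keep the policy, we must weaken the conclusion. Theorem~\ref{thm:guarantee} shows that, for large $M$, EPDF supports every vector that is strictly achievable by dividing time among the clients. This includes $1/N$ times any vector strictly in the capacity region. Theorem~\ref{thm:tight} shows, using correlated streams, that no larger factor is valid. If we keep the conclusion, we must change the policy. Theorem~\ref{thm:replay} obtains the full conclusion of the claim for a policy that has the same information as EPDF and the same single parameter $M$, but needs far more computation. None of the proofs uses a lemma of \cite{HS}.

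Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:counter} gives the counterexample and locates the error in the original proof. Section~\ref{sec:general} derives the guarantee of EPDF and its tightness. Section~\ref{sec:replay} presents the replacement policy. Section~\ref{sec:conclusions} concludes.

\section{Related Work}\label{sec:related}

Hou, Borkar, and Kumar \cite{HBK} have introduced debt-based scheduling for synchronized flows with hard deadlines, together with the conversion of throughput into air time that we use. Hou and Singh \cite{HS} have extended the model to Markovian traffic and buffered playback. The model, the debts, the policy, and the idea of following the debts frame by frame are theirs. They show that a badly chosen $M$ can make EPDF fail, but that is consistent with their claim. Our counterexample does not concern their homogeneous-case theorems or their simulations.

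Deng, Wang, Chen, and Zhao \cite{DWCZ} have formulated scheduling of unsynchronized flows as a Markov decision process, and have characterized and achieved its capacity region for a known traffic model. This is the closest earlier work. To our recollection, their numerical study also reports instances in which EPDF falls short of capacity. We have not rechecked that part of their paper, and we claim no priority for the observation that EPDF is suboptimal. We are not aware of earlier statements of Theorems~\ref{thm:guarantee} and~\ref{thm:tight}.

Kang et al.\ \cite{KWJY} have studied the fraction of the capacity region guaranteed by the largest-deficit-first policy. For unknown Markovian traffic, Tsanikidis and Ghaderi have obtained the fraction $1-1/e$ by randomization on a single reliable channel \cite{TG1}, and the fraction $1/2$ by max-weight scheduling on unreliable links \cite{TG2}. These guarantees concern other policies, and they do not deteriorate with $N$.

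Several of our tools are classical. Lemma~\ref{lem:dedicated}(a) is a special case of Glover's greedy matching argument \cite{Glover}, and the proof of Theorem~\ref{thm:guarantee} ends with Lindley's recursion \cite{Lindley}. The policy of Section~\ref{sec:replay} applies certainty equivalence \cite{KV} with reluctant switching, in the spirit of Morse, Mayne, and Goodwin \cite{MMG}.

\section{System Model}\label{sec:model}

There are $N$ clients, and time slots are numbered $t=1,2,\dots$. The numbers of packets generated for the clients in slot $t$ are functions of $Z_t$, where $(Z_t)_{t\ge0}$ is an irreducible Markov chain on a finite set $\mathcal Z$. Independent Markovian streams are a special case, obtained by restricting the product chain to the class of its initial state. We assume that every stream generates some packets.

A packet generated for client $n$ in slot $t$ is \emph{pending} until it is delivered or its deadline, slot $t+\tau_n-1$, has passed. The AP sends at most one pending packet per slot. A transmission to client $n$ in slot $t$ succeeds exactly when $C_n(t)=1$. The $C_n(t)$ are Bernoulli variables with means $p_n\in(0,1]$, independent of one another and of the traffic. A policy may use all arrivals so far, the outcomes of its earlier transmissions, and private randomness.

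Let $u_n(t)$ indicate a transmission to client $n$ in slot $t$, and let $e_n(t)=u_n(t)C_n(t)$ indicate a delivery. The \emph{throughput} of client $n$ is $\liminf_T\frac1T\sum_{t\le T}e_n(t)$. A policy \emph{supports} $q=[q_n]$ if, almost surely, each client $n$ has throughput at least $q_n$. The vector $q$ is \emph{strictly in the capacity region} if some policy supports $[q_n+\alpha]$ for some $\alpha>0$.

We use two standard laws of large numbers.
\begin{itemize}
\item[(F1)] The averages of a uniformly bounded martingale difference sequence tend to $0$ almost surely.
\item[(F2)] In any finite Markov chain, the fraction of time spent in each state converges almost surely, possibly to a random limit.
\end{itemize}
Call $\liminf_T\frac1T\sum_{t\le T}u_n(t)$ the \emph{share} of client $n$. By (F1), applied to $e_n(t)-p_nu_n(t)$, the throughput is almost surely $p_n$ times the share. Thus $q$ is supported exactly when every client has share at least $w_n:=q_n/p_n$ almost surely.

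\begin{definition}[EPDF \cite{HS}]
Frame $k\ge0$ consists of slots $kM+1,\dots,(k+1)M$. The debt of client $n$ starts at $0$ and grows by $Mw_n$ at the start of each frame. Each transmission to client $n$ lowers it by $1$, but not below $0$. We write $d_n(t)$ for its value at the end of slot $t$. A client is \emph{in debt} in a slot if its debt is positive when the decision for that slot is made. EPDF sends a packet of earliest deadline among the pending packets of clients in debt. If there is no such packet, it sends a packet of earliest deadline among all pending packets, if any. Ties may be broken by any rule.
\end{definition}

The increment thus precedes the first decision of the frame, as in the examples and the proof in \cite{HS}. Since a debt falls by at most $1$ per slot, for $w_n\le1$ we have:
\begin{equation}\label{eq:first}
\text{client $n$ is in debt in the first $\lceil Mw_n\rceil$ slots of every frame.}
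\end{equation}

\section{The Two-Client Case: Failure of EPDF for Every Frame Size}\label{sec:counter}

\begin{theorem}\label{thm:counter}
Let $p_1,p_2\in(0,1]$, and let $X_1,X_2,\dots$ be independent fair bits. In slot $t$, one packet is generated for client $1$ and $2X_t$ packets for client $2$. Let $\tau_1=1$ and $\tau_2=2$. Then $q=(0.24\,p_1,\ 0.74\,p_2)$ is strictly in the capacity region. Yet, for every $M$ and every tie-breaking rule, EPDF with requirements $q$ gives client $2$ a throughput of at most $0.69\,p_2$ almost surely.
\end{theorem}

\begin{proof}
Put $X_0=0$. Consider the policy that serves client $2$ in slot $t$ when $\max\{X_{t-1},X_t\}=1$, and serves client $1$ otherwise. It always has a packet to send, because a burst of two packets cannot be exhausted in one slot. Its shares are $1/4$ and $3/4$, so $q$ is strictly in the capacity region.

Now run EPDF, and let $m=\lceil0.24M\rceil$. Suppose that $t$ is among the first $m$ slots of its frame. By \eqref{eq:first}, client $1$ is in debt, and it has a packet with deadline $t$. Hence the packet sent has deadline $t$. Client $2$ has such a packet only if $X_{t-1}=1$, so $u_2(t)\le X_{t-1}$. In every other slot, $u_2(t)\le\max\{X_{t-1},X_t\}$. By the strong law of large numbers, the share of client $2$ is at most
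\[
\frac mM\cdot\frac12+\Bigl(1-\frac mM\Bigr)\cdot\frac34=\frac34-\frac m{4M}\le0.69.\qedhere
\]
\end{proof}

One might read the recursion in \cite{HS} differently, and base the decision in slot $t+1$ on $d_n(t)$, before any increment. The same system still defeats EPDF. Let $t$ be among the first $m$ slots of a frame, with $(X_{t-1},X_t,X_{t+1})=(1,0,1)$. If client $2$ is served in slot $t$, then $d_1(t)>0$. In slot $t+1$ all packets of client $2$ have deadline $t+2$, so client $1$ is served. Client $2$ therefore misses slot $t$ or slot $t+1$, and both are counted in the bound $3/4$. These pairs of slots are disjoint, so its share is at most $3/4-0.24/8=0.72<0.74$.

We now locate the error. The proof in \cite{HS} asserts that, in each frame, no schedule makes more transmissions to clients in debt than EPDF does. It transforms a given schedule into the EPDF schedule one slot at a time. In one of its cases, it replaces a packet of one client in debt by a packet of another, and concludes that the count is unchanged. However, the replacement may clear the second client's debt early, so that a later transmission stops counting.

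\begin{example}
Let $M=3$ and $p_1=p_2=1$, with debts $1$ and $2$ at the start of the frame. Client $1$ has a new packet in each slot, with $\tau_1=1$. Client $2$ has two packets generated in slot $1$, with $\tau_2=2$. The schedule $(2,2,1)$ makes three transmissions to clients in debt. Replacing its first entry gives $(1,2,1)$, the EPDF schedule, which makes only two. $\Box$
\end{example}

\section{The General Case: The Guarantee of EPDF and Its Tightness}\label{sec:general}

Let $c_n>0$ be the supremum of the throughputs that can be supported for client $n$ when the other clients require nothing, and put $f_n=c_n/p_n$. We will show that EPDF succeeds whenever $\sum_nq_n/c_n<1$.

We compare EPDF with a \emph{dedicated AP} for each client $n$. This AP sees the same arrivals and the same $C_n(t)$, but it serves only client $n$. Number that client's packets in order of generation. In each slot, the dedicated AP sends its lowest-numbered pending packet, if it has one. Let $b_n(t)$ indicate that it transmits in slot $t$.

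\begin{lemma}\label{lem:dedicated}
(a) Almost surely, $\liminf_T\frac1T\sum_{t\le T}b_n(t)\ge f_n$.

(b) If $b_n(t)=1$, then client $n$ has a pending packet in slot $t$ under EPDF.
\end{lemma}

\begin{proof}
(a) Suppose that some policy delivers packets $i_1<\dots<i_r$ to client $n$ in slots $t_1<\dots<t_r$, where the two lists are sorted separately. One of $i_j,\dots,i_r$ is delivered no later than $t_j$, and one of $i_1,\dots,i_j$ no earlier than $t_j$. Generation times and deadlines are nondecreasing in the packet number. Hence, in slot $t_j$, packet $i_j$ has been generated and has not expired.

We show by induction that the dedicated AP makes its $j$-th delivery by slot $t_j$, and that the packet has number at most $i_j$. Its first $j-1$ deliveries occur before $t_j$ and do not include $i_j$. Since $C_n(t_j)=1$, it makes another delivery by slot $t_j$. In the slot of that delivery, $i_j$ is either pending or not yet generated, so the packet delivered has number at most $i_j$.

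The throughput of the dedicated AP is therefore at least that of client $n$ under any policy. It is thus at least $c_n$ almost surely, and its share is at least $f_n$.

(b) Packets of one client with the same deadline are interchangeable. We may therefore assume that EPDF, when it serves client $n$, sends that client's lowest-numbered pending packet. We claim that every packet pending at the dedicated AP is also pending under EPDF. Arrivals and expirations preserve this inclusion. If EPDF delivers in slot $t$ a packet that is pending in both systems, then that packet is the lowest-numbered in both, and $C_n(t)=1$. So the dedicated AP delivers it too.
\end{proof}

Next, we show that the dedicated APs rarely fall far behind their average rates within a long frame. Let $Y_t$ consist of $Z_t$ and the number of pending packets of each age at each dedicated AP, just before the transmissions of slot $t$. This is a finite Markov chain, and $b_n(t)$ is a function of $Y_t$. Define
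\[
\xi_k=\sum_{n=1}^N\max_I\Bigl(|I|-\frac1{f_n}\sum_{t\in I}b_n(t)\Bigr),\qquad
\bar\xi_k=E\{\xi_k\mid Y_1,\dots,Y_{kM+1}\},
\]
where $I$ ranges over the intervals of slots in frame $k$, including the empty one. Note that $0\le\xi_k\le NM$.

\begin{lemma}\label{lem:window}
For every $\delta>0$ and all sufficiently large $M$, almost surely $\bar\xi_k\le\delta M$ for all $k$.
\end{lemma}

\begin{proof}
Start the chain $Y$ from any state that it visits with positive probability. By (F2), the averages of $b_n(t)$ converge almost surely to some $\ell_n$. By Lemma~\ref{lem:dedicated}(a) and the Markov property, $\ell_n\ge f_n$. Convergence gives $\sum_{t\in I}b_n(t)=\ell_n|I|+o(M)$ uniformly over intervals $I\subseteq[1,M]$. Hence $\xi_0/M\to0$ almost surely, and $E\{\xi_0\}/M\to0$ by bounded convergence. There are finitely many starting states, so the Markov property at slot $kM+1$ completes the proof.
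\end{proof}

\begin{theorem}\label{thm:guarantee}
If $\sum_nq_n/c_n<1$, then EPDF supports $q$ for all sufficiently large $M$, under every tie-breaking rule.
\end{theorem}

\begin{proof}
Number the clients so that $f_1\ge\dots\ge f_N$, and put
\[
\rho=\sum_n\frac{w_n}{f_n}=\sum_n\frac{q_n}{c_n}<1,\qquad
F=\sum_n\frac1{f_n},\qquad
L(k)=\sum_n\frac{d_n(kM)}{f_n}.
\]

Suppose that $L(k+1)>0$. Then some client is in debt throughout frame $k$. Let $I_n$ be the set of slots of this frame in which $n$ is the lowest-numbered client in debt. The set of clients in debt only shrinks during a frame, so the $I_n$ are intervals that partition the frame.

Consider $t\in I_n$ with $b_n(t)=1$. By Lemma~\ref{lem:dedicated}(b), EPDF serves a client $m$ in debt, and necessarily $m\ge n$. This lowers the weighted sum of debts by $1/f_m\ge1/f_n$, unless the debt of $m$ was below $1$. That exception occurs at most once per client in the frame, and so costs at most $F$ in total. Therefore
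\[
L(k+1)\le L(k)+\rho M-\sum_n\frac1{f_n}\sum_{t\in I_n}b_n(t)+F
\le L(k)-(1-\rho)M+\xi_k+F.
\]

By Lemma~\ref{lem:window}, for all large $M$ we have $\bar\xi_k+F\le(1-\rho)M$ for every $k$. Whether or not $L(k+1)>0$, it follows that
\[
L(k+1)\le\bigl[L(k)+\xi_k-\bar\xi_k\bigr]^+ .
\]
Let $S_K=\sum_{k<K}(\xi_k-\bar\xi_k)$. Since $L(0)=0$, induction gives $L(K)\le S_K-\min_{0\le j\le K}S_j$. By (F1), the right side is $o(K)$ almost surely. Thus $d_n(KM)=o(K)$, and
\[
\sum_{t\le KM}u_n(t)\ge KMw_n-d_n(KM)=KMw_n-o(K).
\]
Every client $n$ therefore has share at least $w_n$.
\end{proof}

\begin{corollary}\label{cor}
Let $q$ be strictly in the capacity region. For all sufficiently large $M$, EPDF with requirements $q/N$ supports $q/N$. If each stream alone can keep the AP busy, in the sense that $c_n=p_n$ for all $n$, then EPDF with requirements $q$ supports $q$ for all sufficiently large $M$.
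\end{corollary}

\begin{proof}
The first statement follows from $q_n<c_n$. For the second, the shares under any policy sum to at most $1$, so $\sum_nq_n/p_n<1$.
\end{proof}

The factor $1/N$ is the true worst case when streams may be correlated.

\begin{theorem}\label{thm:tight}
Let $N\ge2$, $\gamma\in(1/N,1]$, and $p_1,\dots,p_N\in(0,1]$. There are $N$ correlated streams, with suitable delay bounds, and a vector $q$ strictly in their capacity region, such that EPDF with requirements $\gamma q$ fails to support $\gamma q$ for every $M$ and every tie-breaking rule.
\end{theorem}

\begin{proof}
Choose $\epsilon\in(0,1)$ such that $\beta:=\gamma(1-\epsilon)^3>1/N+\epsilon$. Put $H=\lceil N/\epsilon\rceil$, $\theta_n=\epsilon^{n-1}$, and $\tau_n=H-N+n$. Divide time into blocks of $H$ slots. Each block independently draws a level $V\in\{1,\dots,N\}$ with $P\{V\ge n\}=\theta_n$. In its first slot, $H$ packets are generated for each client $n\le V$. The position in the block and the level form an irreducible Markov chain. Call the first $\tau_1$ slots of a block \emph{early}. The other slots make up less than a fraction $\epsilon$ of the time.

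Serving client $V$ in all early slots gives client $n$ a share of at least $(1-\epsilon)P\{V=n\}\ge(1-\epsilon)^2\theta_n$. Hence $q_n=p_n(1-\epsilon)^3\theta_n$ defines a vector strictly in the capacity region.

Run EPDF with requirements $\gamma q$, so that $w_n=\beta\theta_n$. In an early slot, exactly the clients $1,\dots,V$ have pending packets, and their deadlines increase with the client number. EPDF therefore serves the lowest-numbered of them that is in debt, or client $1$ if none is.

For an early slot $t$, let $J(t)$ be the lowest-numbered client that would be in debt in slot $t$ if the current block had level $N$. Put $J(t)=0$ if there would be none. Then $J(t)$ is determined by the debts at the start of the block, so it is independent of $V$. During the early slots, the debt of a client $n\le V$ is affected only by the debts of clients $1,\dots,n$. These debts thus evolve exactly as they would at level $N$. Consequently, a client $n\ge2$ is served in an early slot $t$ exactly when $J(t)=n$ and $V\ge n$, which gives
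\[
E\{u_n(t)\}=\theta_nP\{J(t)=n\}.
\]
In any other slot, $E\{u_n(t)\}\le\theta_n$. Define
\[
\pi_n=\liminf_{T\to\infty}\frac1T\sum_{t\le T,\ t\text{ early}}P\{J(t)=n\},
\]
so that $\sum_{n=1}^N\pi_n\le1$. If EPDF supports $\gamma q$, Fatou's lemma gives $\beta\theta_n\le\theta_n(\pi_n+\epsilon)$ for $n\ge2$. By \eqref{eq:first}, $J(t)=1$ in every early slot among the first $\lceil M\beta\rceil$ slots of a frame, so $\pi_1\ge\beta-\epsilon$ as well. Summing gives $N(\beta-\epsilon)\le1$, contrary to the choice of $\epsilon$.
\end{proof}

\section{Achieving the Capacity Region with a Different Policy}\label{sec:replay}

We now recover the conclusion of the claim. Like EPDF, the new policy is given only $[q_n]$, $[p_n]$, $[\tau_n]$, and $M$.

A \emph{frame rule} is a deterministic policy for $M$ slots that ignores all packets and events from before the frame. A \emph{plan} is a probability distribution on finitely many frame rules. For a plan $x$ and a pattern $A$ of arrivals in one frame, let $g_n(x,A)\in[0,1]$ be the expected number of deliveries to client $n$, divided by $M$. This number can be computed without knowing the traffic chain. Let $A_k$ be the pattern observed in frame $k$. The \emph{score} of $x$ after $k$ frames is
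\[
s_k(x)=\min_n\Bigl(\frac1k\sum_{j<k}g_n(x,A_j)-q_n\Bigr).
\]

\begin{definition}[Replay policy]
Start with any plan. Before each frame $k\ge1$, keep the current plan $x$ if $s_k(x)\ge0$. Otherwise, replace it by a plan of maximum score. In each frame, draw a frame rule afresh from the current plan and follow it.
\end{definition}

Frame rules have only finitely many behaviors on the recorded patterns. The maximum is therefore that of a finite, though very large, linear program, and we pick a maximizer by any fixed convention. We first show that a single plan works from every state of the traffic chain, although the AP cannot see that state.

\begin{lemma}\label{lem:plan}
Let $q$ be strictly in the capacity region. There is $\delta>0$ such that, for every sufficiently large $M$, some plan $x^*$ satisfies $E\{g_n(x^*,A_0)\mid Z_0=z\}\ge q_n+\delta$ for all $n$ and all $z\in\mathcal Z$.
\end{lemma}

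\begin{proof}
Let $\eta$ support $[q_n+\alpha]$, and fix $z_0$ with $P\{Z_0=z_0\}>0$. Under $\eta$, the quantity $\sum_{t\le T}e_n(t)-T(q_n+\alpha/2)$ tends to infinity almost surely. Hence there is a constant $R$ such that, given $Z_0=z_0$, with probability at least $1/2$,
\begin{equation}\label{eq:line}
\sum_{t\le T}e_n(t)\ge T(q_n+\alpha/2)-R\qquad\text{for all $n$ and $T$.}
\end{equation}

Let $\eta'$ perform successive trials. In each trial, it idles for a number of slots drawn uniformly from $\{0,\dots,|\mathcal Z|-1\}$ and then discards all pending packets. It then runs a fresh copy of $\eta$, idling on any history for which $\eta$ is undefined. The trial ends as soon as this copy violates \eqref{eq:line}, with time counted from the start of the copy.

By irreducibility, there is $\sigma>0$ such that, whatever the past, the chain is in state $z_0$ at the end of the idle period with probability at least $\sigma$. Each trial thus lasts forever with conditional probability at least $\sigma/2$. Almost surely some trial does, so $\eta'$ supports $[q_n+\alpha/2]$ from every initial state.

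By Fatou's lemma and the finiteness of $\mathcal Z$, for all large $M$ the policy $\eta'$ satisfies
\[
E\Bigl\{\frac1M\sum_{t\le M}e_n(t)\Bigm|Z_0=z\Bigr\}\ge q_n+\alpha/4\qquad\text{for all $n$ and $z$.}
\]
Fixing the private randomness of $\eta'$ turns its first $M$ slots into a frame rule. Only finitely many arrival patterns can occur, so the resulting mixture is a plan. Take it as $x^*$, with $\delta=\alpha/4$.
\end{proof}

\begin{theorem}\label{thm:replay}
If $q$ is strictly in the capacity region, then the replay policy supports $q$ for all sufficiently large $M$.
\end{theorem}

\begin{proof}
Take $\delta$, $M$, and $x^*$ from Lemma~\ref{lem:plan}. By the Markov property and (F1), $\liminf_ks_k(x^*)\ge\delta$ almost surely. Let $\mu_k$ be the empirical distribution of $A_0,\dots,A_{k-1}$. The segments $(Z_{kM+1},\dots,Z_{(k+1)M})$ form a finite Markov chain, so $\mu_k$ converges almost surely by (F2). Also, $|s_k(x)-s_l(x)|\le\|\mu_k-\mu_l\|_1$ for every plan $x$. Hence, almost surely, there is $k_0$ such that
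\[
s_k(x^*)\ge\delta/2\quad\text{and}\quad|s_k(x)-s_l(x)|\le\delta/2\qquad\text{for all $k,l\ge k_0$ and all $x$.}
\]

A plan adopted at a frame $k\ge k_0$ has score at least $\delta/2$ when adopted. Its score never becomes negative afterwards, so it is never replaced. Thus the plan $x_k$ used in frame $k$ is eventually a fixed plan $x$, and $s_k(x)\ge0$ for all large $k$. It follows that
\[
\liminf_{K\to\infty}\frac1K\sum_{k<K}g_n(x_k,A_k)\ge q_n .
\]
Given $A_k$ and everything before frame $k$, the expected number of deliveries to client $n$ in frame $k$ is $Mg_n(x_k,A_k)$. By (F1), the throughput of client $n$ is at least $q_n$ almost surely.
\end{proof}

If policies are allowed to observe $Z_t$, the same proof applies with these states included in the recorded patterns. Theorems~\ref{thm:counter}--\ref{thm:tight} and their proofs are unchanged in that case.

\section{Conclusions}\label{sec:conclusions}

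We have shown that EPDF does not achieve the capacity region for any choice of frame size or tie-breaking rule, even with two independent streams. With long frames it supports every vector with $\sum_nq_n/c_n<1$, and its worst-case fraction of the capacity region, over possibly correlated streams, is exactly $1/N$. We have also proved the full optimality statement for the replay policy, at a large computational cost. We have not determined the worst-case fraction of EPDF for independent streams, or whether a policy as cheap as EPDF can achieve capacity.

\end{document}
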